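# Maximizing Agreements with a Hierarchy: A Logarithmic Ratio Is Nearly Optimal under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a hierarchical form of correlation clustering. Each edge of a weighted graph specifies the level at which its endpoints should separate, and we want nested clusterings that obey edges of maximum total weight. Equivalently, we want an ultrametric that reproduces as many given distances as possible. With one layer this is the problem for which Swamy [17] gave a 0.7666-approximation.

For $n$ vertices and any number of layers, we give a simple $1/(4\log_2 n)$-approximation that uses *at most one non-singleton cluster per layer*. Our main result is that this is nearly optimal. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm achieves ratio $(\log\log n)^c/\log n$, where $c$ is an absolute constant. This holds even for complete unweighted distance matrices, and even if the algorithm may output an arbitrary metric.

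For a fixed number $L$ of layers, we show that the best ratio on weighted multigraphs is $\Theta(1/L)$ unless P = NP. More generally, unless P = NP, for every finite family of soft labels the guarantee of the trivial algorithm is optimal up to a universal constant.

**Applications and Related Work.** Correlation clustering [2] fits a partition to pairwise judgments of similarity. Semidefinite programming gives ratios 0.7664 [5] and 0.7666 [17] for maximizing agreements, recently improved to 0.7818 [10]. Swamy's algorithm allows soft labels and uses only six clusters. He interprets this in terms of agnostic learning: a very simple hypothesis retains a constant fraction of the best possible agreement. We ask what becomes of this when the data describe a taxonomy, so that a judgment reads "same family, different genus". A very simple hypothesis still retains a logarithmic fraction, and under ETH no efficient algorithm can guarantee much more.

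The closest earlier work is by Cohen-Addad, Fan, Lee and de Mesmay [8]. They gave a constant-factor approximation for minimizing disagreements between a complete distance matrix and an ultrametric, and Charikar and Gao [4] reduced the factor to 5. For maximizing agreements with an ultrametric or a metric, [8] ruled out every constant ratio under the Unique Games Conjecture, whose proof has since been announced [16]. We know of no earlier nearly matching bounds in either $n$ or $L$. Our proofs do not use that conjecture.

The name hierarchical correlation clustering is also used for an objective that scores every layer separately [7]. Its maximization version has a trivial $1/2$-approximation, and our logarithmic lower bound does not apply to it.

**Our Techniques.** The algorithm combines the standard count of how often a cluster can halve with a random split of the kind used in graph pricing [1].

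For the main theorem we build a graph whose levels correspond to partial assignments of a formula. The partial assignments are grouped as in disperser-based reductions to clique [3]. Consistent assignments can be used one after another to halve the clusters, each collecting a linear amount of weight. Polynomials make inconsistent assignments induce nearly independent partitions, so a sparse cluster can seldom profit from both. A potential that combines densities in all coordinate directions shows that little weight is collected before clusters become sparse.

For fixed $L$ we use the long-code framework of [13] with a test at many scales. Many-scale tests also underlie the hardness of ordering and phylogenetic constraints [6, 11]. We use Doob's maximal inequality to control all scales at once, with a loss independent of $L$.

## 1 Problem Description

A *hierarchy* with $L$ layers on $V$ is a sequence of partitions $\mathcal P_1,\dots,\mathcal P_L$, each refining the previous one. We add $\mathcal P_0=\{V\}$ and let $\mathcal P_{L+1}$ consist of singletons. For $u\ne v$, the *level* $\operatorname{lev}(u,v)\in\{0,\dots,L\}$ is the last layer in which $u$ and $v$ share a cluster.

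The input is a loopless multigraph on $n\ge2$ vertices in which edge $e$ has weights $w_e(0),\dots,w_e(L)\ge0$. We maximize
$$\sum_{e=uv}w_e(\operatorname{lev}(u,v)).$$
The case $L=1$ is the problem of [17], with $w_{\mathsf{out}}(e)=w_e(0)$ and $w_{\mathsf{in}}(e)=w_e(1)$. An edge has *target* $t$ if $w_e(t)$ is its only nonzero weight. It *agrees* with a hierarchy if its level is $t$. Any edge can be replaced by parallel edges with targets.

An *ultrametric* is a metric with $d(u,v)\le\max\{d(u,w),d(w,v)\}$. Given distances $\tau_0>\dots>\tau_L>0$, a hierarchy defines the ultrametric $\tau_{\operatorname{lev}(u,v)}$. Conversely, monotonically rounding any ultrametric to these values gives a hierarchy and preserves every distance already equal to some $\tau_t$. So the problem with targets is that of reproducing given distances by an ultrametric.

## 2 The Algorithm

For each vertex $v$, let $t_v$ maximize $\sum_{e\ni v}w_e(t)$, and let $M_v$ be the maximum. Make each vertex *active* independently with probability $1/2$. Put $h(v)=t_v$ if $v$ is active and $h(v)=L$ otherwise. Layer $k$ consists of the cluster $\{v:h(v)\ge k\}$ and singletons. Thus $\operatorname{lev}(u,v)=\min\{h(u),h(v)\}$.

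**Analysis.**

LEMMA 2.1. $OPT\le(\log_2n)\sum_vM_v$.

*Proof.* If $\operatorname{lev}(u,v)=t$, the cluster of one endpoint shrinks by a factor of at least 2 between layers $t$ and $t+1$. Charge the edge to that endpoint. A vertex $v$ is charged at most $M_v$ for each such $t$, and there are at most $\log_2n$ of these. ∎

THEOREM 2.1. *There is a deterministic $1/(4\log_2n)$-approximation algorithm whose output has at most one non-singleton cluster per layer.*

*Proof.* With probability $1/4$, $v$ is active and $u$ is not, and then $e=uv$ contributes $w_e(t_v)$. The reverse event is disjoint from this one. So the expected value is at least $\frac14\sum_vM_v$. Apply Lemma 2.1 and derandomize by conditional expectations. ∎

## 3 A Nearly Matching Lower Bound

We use two published results.

- ETH implies that satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [12].
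- There are constants $a,\gamma>0$ and a polynomial-time map from such a formula to a 3-CNF formula $\psi$ with at most $\nu\log^a\nu$ clauses. It preserves satisfiability, and if the original formula is unsatisfiable then every assignment violates at least a $\gamma$ fraction of the clauses of $\psi$ [9].

Assume that $\nu$ is large, and set
$$m=\lceil\log^{a+3}\nu\rceil,\qquad g=\Big\lceil\frac{\nu}{m\log^2\nu}\Big\rceil,\qquad \beta=\Big\lceil\frac{3\nu}{\log^3\nu}\Big\rceil,\qquad K=m^3+1.$$
Divide the variables of $\psi$, with padding, into $m$ blocks of $\beta$ variables.

We will choose a set of blocks $I_j\subseteq[m]$ for each *stage* $j=0,\dots,g-1$. A *label* of stage $j$ is an assignment to these blocks that satisfies all clauses contained in them. Labels of different stages are regarded as distinct. Two labels *conflict* if they differ on a common block.

LEMMA 3.1. *In time $2^{\operatorname{polylog}\nu}$ we can choose sets $I_j$ of size $O(\log\nu)$ such that, if $\psi$ is unsatisfiable, every $K+1$ distinct labels include two that conflict.*

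*Proof.* The *type* of a clause is the set of blocks it meets. There are at most $m^3$ types. A set $\mathcal T$ of types is *large* if it accounts for at least a $\gamma$ fraction of the clauses.

For each stage we choose $r=\lceil\gamma^{-1}\ln g\rceil$ clauses and let $I_j$ be the union of their types. The stage *misses* $\mathcal T$ if none of these clauses has its type in $\mathcal T$. Independent uniform clauses miss a given large set with probability at most $1/g$. So by exhaustive search we can choose each stage to increase
$$\sum_{\mathcal T\text{ large}}2^{\text{number of stages so far that miss }\mathcal T}$$
by a factor of at most $1+1/g$. The final sum is at most $e\,2^{m^3}$, so each large set is missed by at most $K$ stages.

Distinct labels without conflicts come from distinct stages and extend to one assignment of all variables. If $\psi$ is unsatisfiable, the types of the clauses it violates form a large set. Each of these stages misses that set. ∎

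We may assume that every stage has a label, since otherwise $\psi$ is unsatisfiable. Number the labels $0,\dots,L$ in increasing order of stage. They will be the levels of our instance.

### 3.1 The Instance

Let $\mathbb F$ be the field with $2^g$ elements, identified additively with $\{0,1\}^g$. Put $D=\lceil\beta/g\rceil$. Encode each block value $b$ injectively as $(b_1,\dots,b_D)\in\mathbb F^D$, and define
$$h_b(x)=b_1x+b_2x^2+\dots+b_Dx^D.$$
For $b\ne b'$, the nonconstant polynomial $h_b+h_{b'}$ takes each value at most $D$ times.

The vertices are the pairs $(x,z)\in V=\mathbb F^m\times\mathbb F$, so $n=2^{g(m+1)}$. For $J\subseteq[m]$, a *$J$-flat* is a subset of $V$ obtained by fixing $x_i$ for all $i\notin J$. A $\varnothing$-flat is called a *fiber*. Write $F_J(v)$ for the $J$-flat through $v$, and $\mu_F(A)=|A\cap F|/|F|$.

Let $t$ be a label of stage $j$ that assigns $t(i)$ to block $i$. Put
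$$H_t(x)=\sum_{i\in I_j}h_{t(i)}(x_i).$$
A *cell* of $t$ is obtained from an $I_j$-flat by fixing the first $j$ bits of $z+H_t(x)$. The cells of $t$ partition $V$, and each occupies a $2^{-j}$ fraction of every fiber of its flat. Cells of different labels are counted separately even if they coincide as sets.

For every label $t$ and every cell $S$ of $t$, join each two vertices of $S$ by an edge with target $t$ and weight $1/|S|$. The edges with a given target at a given vertex weigh at most 1 in total.

We have $\log n=\Theta(\nu/\log^2\nu)$. There are $g\,2^{O(\beta\log\nu)}=n^{O(1)}$ labels, so the construction takes time $n^{O(1)}=2^{o(\nu)}$.

LEMMA 3.2. *If $\psi$ is satisfiable, then $OPT\ge gn/4$.*

*Proof.* Let $b(1),\dots,b(m)$ be the blocks of a satisfying assignment, and let $t_0<\dots<t_{g-1}$ be its labels. Put $u(x,z)=z+\sum_{i=1}^mh_{b(i)}(x_i)$. In layer $k$, cluster the vertices by the first $|\{j:t_j<k\}|$ bits of $u$. Two vertices whose strings first differ in bit $j+1$ then have level $t_j$.

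On a cell of $t_j$, the first $j$ bits of $u$ are constant and the next bit is balanced. Each vertex therefore has weight $1/2$ of agreeing edges with target $t_j$. This gives $n/4$ per stage. ∎

### 3.2 The Unsatisfiable Case

Set
$$\lambda=1+\log_2n,\qquad\theta=1/\lambda,\qquad\Lambda=20\lambda^7,\qquad\delta=1/(4\lambda^9).$$
Then $g,m,D\le\lambda$ and $\delta\le\theta^2/(2D)$. For $C\subseteq V$, call a cell $S$ *$C$-dense* if $\mu_S(C)\ge\theta$.

LEMMA 3.3. *Let $S,S'$ be cells of conflicting labels $t,t'$ of stages $j,j'$. For every $(I_j\cap I_{j'})$-flat $P$,*
$$\mu_P(S\cap S')\le D\,2^{-j}2^{-j'}.$$

*Proof.* Take a uniform point $(x,z)$ of $P$. Condition on every coordinate of $x$ except one where the labels conflict. This shows that $H_t(x)+H_{t'}(x)$ takes each value with probability at most $D2^{-g}$. Since $z$ is independent and uniform, the pair $(z+H_t(x),z+H_{t'}(x))$ takes each value with probability at most $D4^{-g}$. Membership in both cells allows at most $2^{2g-j-j'}$ values. ∎

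The next lemma is a Johnson-type bound. It does not depend on the number of labels.

LEMMA 3.4. *Let $F$ be an $I_j$-flat and $d=\mu_F(C)$. Let $s$ be the sum of $\mu_F(S)$ over all $C$-dense cells $S\subseteq F$ of stage $j$.*

*(a) If $d\le\theta^2/(2D)$, then $s\le2d/\theta^2$.*

*(b) These cells always cover at most a $2Dd/\theta^2$ fraction of each fiber of $F$.*

*Proof.* Let $f$ be the sum of their indicators. Distinct cells of one label are disjoint, and distinct labels of one stage conflict. By Lemma 3.3, $\mathbb E_Ff^2\le s+Ds^2$. Cauchy–Schwarz gives
$$(\theta s)^2\le(\mathbb E_F f1_C)^2\le d(s+Ds^2),$$
which implies (a). The cells cover at most an $s$ fraction of each fiber. So (b) follows from (a) when $d\le\theta^2/(2D)$, and it is trivial otherwise. ∎

Our potential is
$$Z_C(v)=\sum_{J\subseteq[m]}\Lambda^{|J|}\,\mu_{F_J(v)}(C).$$
It is additive over disjoint sets $C$, and $Z_V(v)=(1+\Lambda)^m$. If $Z_C(v)\le\delta$, then $C$ has density at most $\delta$ in every flat through $v$.

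Call $v$ *ambiguous for $C$* if $Z_C(v)\le\delta$ and $v$ lies in two $C$-dense cells with conflicting labels.

LEMMA 3.5. *At most $|C|/\lambda^2$ vertices are ambiguous for $C$.*

*Proof.* Fix the stages $j,j'$ of the two labels, allowing $j=j'$. We only need to consider $(I_j\cup I_{j'})$-flats $F$ with $d=\mu_F(C)\le\delta$.

For an $I_j$-flat $A\subseteq F$, let $s(A)$ be the sum in Lemma 3.4 if $\mu_A(C)\le\delta$, and let it be 0 otherwise. Define $s'(A')$ in the same way for stage $j'$. By Lemma 3.4(a), each of these functions has average at most $2d/\theta^2$.

The intersections $A\cap A'$ are $(I_j\cap I_{j'})$-flats that partition $F$, with one for every pair $A,A'$. By Lemma 3.3, the vertices ambiguous through these two stages have density at most $Ds(A)s'(A')$ in $A\cap A'$. Averaging over $A$ and $A'$, their density in $F$ is at most
$$4Dd^2/\theta^4\le4D\delta d/\theta^4.$$
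Summing over $F,j,j'$ gives at most $4g^2D\delta|C|/\theta^4\le|C|/\lambda^2$ vertices. ∎

Let $Z^j_C(v)$ be the part of $Z_C(v)$ contributed by the sets $J\supseteq I_j$. It is constant on each $I_j$-flat, so it has the same value at both ends of an edge of stage $j$. Call $v$ *$(C,j)$-bad* if $Z_C^j(v)<0.9\,Z_C(v)$.

LEMMA 3.6. *In each $I_j$-flat, the $(C,j)$-bad vertices form a union of at most a $1/(2\lambda^5)$ fraction of the fibers.*

*Proof.* The potentials depend only on $x$. Let $Y_i$ be the part of $Z_C$ contributed by the sets $J\not\ni i$, and let $\overline Y_i$ be its average over $x_i$. Then $Z_C=Y_i+\Lambda\overline Y_i$.

Since $Z_C-Z_C^j\le\sum_{i\in I_j}Y_i$, a bad vertex satisfies
$$Y_i>\frac{Z_C}{10m}\ge\frac{\Lambda}{10m}\,\overline Y_i$$
for some $i\in I_j$. Fix the other coordinates. By Markov's inequality, this holds for at most a $10m/\Lambda$ fraction of the values of $x_i$. A union bound gives $10m^2/\Lambda\le1/(2\lambda^5)$. ∎

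LEMMA 3.7. *If $\psi$ is unsatisfiable, then $OPT=O(m^3n)$.*

*Proof.* View a hierarchy as a rooted tree with one node for each cluster of each layer $0,\dots,L+1$. A node $C$ is a *top* if it is the root or if $\lfloor\log_2|C|\rfloor$ is smaller than the same quantity for its parent. Each vertex belongs to at most $\lambda$ tops, so
$$\sum_{C\text{ top}}|C|\le\lambda n.\tag{3.1}$$

The *exits* of a top $C$ with $|C|\ge2$ are the first tops met on the paths going down from $C$. They partition $C$. For an exit $B$, let $t_B$ be the layer of its parent.

A *visit* is a pair $(v,C)$ where $C$ is such a top and $v\in C$. Its exit is the exit $B$ containing $v$. Its label is $t_B$, and its cell is the cell of $t_B$ containing $v$. The visits of one vertex have distinct labels, and there are at most $\lambda$ of them.

An agreeing edge with target $t$ joins two children of a node in layer $t$. One of these children, $B$, has at most half the size of that node, and so is an exit of some top $C$. Let $v$ be the endpoint in $B$, and assign the edge to the visit $(v,C)$. Its target is $t_B$, and its other endpoint $v'$ lies in $C\setminus B$. Each visit is assigned weight at most 1.

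Let $j$ be the stage of $t_B$. We count each edge in the first of the following cases that applies.

*Case 1: the cell of the visit is not $C$-dense.* The visit is assigned weight at most $\theta$. The total is at most $\theta\lambda n=n$.

*Case 2: $Z_C(v)\le\delta$.* Suppose that $v$ has more than $K$ visits of this kind, and let $C$ be the highest of their tops. All their cells are $C$-dense. By Lemma 3.1, two of their labels conflict, so $v$ is ambiguous for $C$. By Lemma 3.5 and (3.1), at most $n/\lambda$ vertices are like this. The total is at most $Kn+n$.

*Case 3: $v$ or $v'$ is $(C,j)$-bad.* A cell meets all fibers of its flat equally. By Lemma 3.6, edges with $v'$ bad therefore weigh at most $1/(2\lambda^5)$ per visit, and at most $n$ in total.

If $v$ is bad, it lies in a bad fiber and in a $C$-dense cell of stage $j$. By Lemmas 3.4(b) and 3.6, an $I_j$-flat $F$ contains at most
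$$\frac1{2\lambda^5}\cdot\frac{2D}{\theta^2}\,|C\cap F|\le\frac{|C\cap F|}{\lambda^2}$$
such vertices. Summing over $F$, $j$ and $C$ gives at most $n$ visits. The total for this case is at most $2n$.

*Case 4: $Z_C(v)>\delta$ and neither endpoint is bad.* Call a visit $(w,C)$ with exit $B'$ a *drop* if
$$Z_C(w)\ge0.9\,\delta\quad\text{and}\quad Z_{B'}(w)\le0.7\,Z_C(w).$$
Along the tops containing $w$, the potential starts at $(1+\Lambda)^m$ and never increases. So each vertex has $O(m\log\lambda)$ drops.

If $(v,C)$ is a drop, charge the edge to it. Otherwise $Z_B(v)>0.7\,Z_C(v)$. Since $B\subseteq C$ and $v$ is not bad,
$$Z_B^j(v)\ge Z_B(v)-0.1\,Z_C(v)>0.6\,Z_C^j(v).$$
The endpoints share an $I_j$-flat, and $v'$ is not bad. Hence
$$Z_B(v')\ge Z_B^j(v')>0.6\,Z_C^j(v')\ge0.54\,Z_C(v').\tag{3.2}$$
Also $Z_C(v')\ge Z_C^j(v)\ge0.9\,\delta$. The exit containing $v'$ is disjoint from $B$, so $(v',C)$ is a drop by additivity. Charge the edge to it.

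For given $v'$ and $C$, additivity allows only one exit $B$ to satisfy (3.2). So all edges charged to $(v',C)$ in this second way have the same target, and weigh at most 1 together. Each drop is thus charged at most 2, and the total is $O(mn\log\lambda)$.

Since $\log\lambda=O(m)$, the four cases sum to $O(m^3n)$. ∎

### 3.3 Complete Unweighted Instances

Every cell size divides $n$. After scaling by $n$, our instance is therefore a multigraph with polynomially many edges of unit weight.

LEMMA 3.8. *From a multigraph with unit-weight edges and targets, we can construct in polynomial time a complete distance matrix and a number $\kappa$ with the following properties. The largest number $OPT'$ of pairs reproduced by an ultrametric satisfies $|OPT'/\kappa-OPT|\le1$. No metric reproduces more than $OPT'$ pairs.*

*Proof.* Regard the targets as distances. Let $W$ be the number of edges. Choose a prime $p$ between $\max\{W,n,3\}$ and twice that number, and put $q=p^6$ and $\kappa=q^2/p$. Give the edges distinct codes $c_e\in\mathbb F_p$.

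The new points are the pairs $(u,y)$ with $y\in\mathbb F_p^6$. If $y\cdot y'=c_e$ for an edge $e=uv$, give $(u,y),(v,y')$ the target distance of $e$. Give every remaining pair its own new distance. An ultrametric on $nq$ points has fewer than $nq$ distinct nonzero values, so it reproduces fewer than $nq$ of these remaining pairs.

Fix an ultrametric $d$ and an edge $e=uv$ with target $\tau$. Let $N_e$ count the pairs $y,y'$ with $d((u,y),(v,y'))=\tau$. The matrix $1[y\cdot y'=c_e]-1/p$ has operator norm at most $\sqrt q$, as one sees by expanding it in additive characters.

Each of the conditions $d\le\tau$ and $d<\tau$ defines a union of rectangles with disjoint row sets and disjoint column sets. By Cauchy–Schwarz, the matrix sums to at most $q^{3/2}$ in absolute value over such a union. So the number of reproduced pairs belonging to $e$ is within $2q^{3/2}$ of $N_e/p$.

Choosing one random copy of each vertex shows that $\sum_eN_e/q^2\le OPT$. Equality is attained by taking an optimal ultrametric and placing the copies of each vertex very close together. The total error is at most $2Wq^{3/2}+nq\le p^{11}=\kappa$.

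Finally, $OPT'$ depends only on the order of the given distances. Replace the $k$th smallest value by $(nq)^k$. Given any metric, consider the graph of the pairs it reproduces. By the triangle inequality, no edge of this graph has its endpoints joined by a path of strictly shorter edges. Define the distance between two points as the minimum, over connecting paths, of the longest edge. Use one large distance between different components. This ultrametric reproduces every edge of the graph. ∎

THEOREM 3.1. *There is an absolute constant $c$ such that, assuming ETH, no polynomial-time algorithm for maximizing agreements with an ultrametric achieves ratio $(\log\log n)^c/\log n$ for all large $n$. This holds for complete unweighted distance matrices, and remains true if the algorithm may output any metric.*

*Proof.* Lemmas 3.2 and 3.7 give a multiplicative gap of
$$\Omega(g/m^3)=\Omega(\log n/m^4),\qquad\text{where } m=O((\log\log n)^{a+3}).$$
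Lemma 3.8 preserves the gap up to a constant factor and increases the size polynomially. With $c=4(a+3)+1$, an algorithm as in the statement would decide satisfiability in time $n^{O(1)}=2^{o(\nu)}$. ∎

## 4 A Fixed Number of Layers

The instances above have polynomially many layers. Now fix $L$ and a finite nonempty family $\Gamma$ of *soft labels*. These are rational functions $\phi:\{0,\dots,L\}\to[0,1]$ with maximum 1. In a $\Gamma$-instance, each $w_e$ is a nonnegative multiple of a member of $\Gamma$.

The trivial algorithm tries the $L+1$ hierarchies in which all pairs have the same level. It achieves ratio
$$\alpha(\Gamma)=\max_\xi\min_{\phi\in\Gamma}\mathbb E_{t\sim\xi}\,\phi(t)\ge\frac1{L+1},$$
where $\xi$ ranges over distributions on levels. Equality holds when $\Gamma$ consists of all targets. By the minimax theorem, there is a rational distribution $\sigma$ on $\Gamma$ with
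$$\mathbb E_{\phi\sim\sigma}\,\phi(t)\le\alpha(\Gamma)\quad\text{for all }t.\tag{4.1}$$

Let $\Omega=\{0,1\}^L$, and give $\Omega^R$ the uniform measure. Let $T$ be the noise operator that keeps each of the $R$ entries with probability $1/\sqrt3$ and resamples it otherwise. Write $\operatorname{Inf}_i^{\le d}$ for the usual degree-$d$ influence. We need two more published results.

- A unique game is a distribution on edges $(w,u)$ of a bipartite graph, with constraints $\ell(u)=\pi_{wu}(\ell(w))$ given by permutations of $[R]$. For each small $\varepsilon>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1/2-\varepsilon$ from value at most $\varepsilon$. This follows from the 2-to-2 Games Theorem, whose proof was completed in [14].
- For each $\eta>0$ there are $d,\tau>0$, independent of $R$, with the following property. If $F:\Omega^R\to[0,1]$ has $\operatorname{Inf}_i^{\le d}(F)\le\tau$ for all $i$, then
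$$\|TF\|_2^2\le(\mathbb EF)^{3/2}+\eta.\tag{4.2}$$
This is the Majority is Stablest theorem for finite product spaces [15] at correlation $1/3$, combined with Gaussian hypercontractivity.

### 4.1 The Reduction

Replace each right vertex of the game by 100 twins, which preserves its value. The vertices of our instance are the pairs $(u,y)$ with $u$ a right vertex and $y\in\Omega^R$. Let $y^\pi$ have entry $y_i$ in position $\pi(i)$. Edges are weighted by their probabilities in the following experiment.

1. Draw $\phi\sim\sigma$, and let $j$ be the first level with $\phi(j)=1$.
2. Draw $w$ and two independent neighbors $u,u'$.
3. Draw $y\in\Omega^R$. Obtain $y'$ by keeping the first $j$ bits of every entry and resampling the others.
4. Apply the noise independently to $y$ and $y'$, obtaining $\tilde y$ and $\tilde y'$.
5. Join $(u,\tilde y^{\pi_{wu}})$ and $(u',\tilde y'^{\pi_{wu'}})$ with soft label $\phi$. Discard loops.

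**Analysis.** Let $\Pi_j$ be conditional expectation given the first $j$ bits of every entry. Put $\eta=2^{-L}/16$, and take $d,\tau$ from (4.2).

LEMMA 4.1. *Let $F_s:\Omega^R\to[0,1]$ be indexed by the binary strings of length at most $L$, with $F_\varnothing=1$ and $F_s=F_{s0}+F_{s1}$. Suppose all their degree-$d$ influences are at most $\tau$. Put $G_s=TF_s$ and*
$$p_j(t)=2\sum_{|s|=t}\langle G_{s0},\Pi_jG_{s1}\rangle\qquad(t<L).$$
*Then $\sum_{t<L}\max_jp_j(t)\le14$.*

*Proof.* Write $G^*=\max_j\Pi_jG$. Doob's inequality gives $\|G^*\|_2\le2\|G\|_2$. Let $s^-$ be a child of $s$ with the smaller mean. Since $\Pi_j$ is self-adjoint and preserves nonnegativity,
$$\sum_{t<L}\max_jp_j(t)\le2\sum_{|s|<L}\langle G_{s^-},G_s^*\rangle.$$

Ignore strings of mean zero. Say that $s$ has rank $k$ if $2^{-k-1}<\mathbb EF_s\le2^{-k}$. Group the strings by their shortest prefix $o$ of the same rank. The child $s^-$ never has the same rank as $s$. So within a group, the strings $s^-$ are incomparable extensions of $o$, and $\sum G_{s^-}\le G_o$. Also $G_s^*\le G_o^*$. The right side is therefore at most
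$$2\sum_o\langle G_o,G_o^*\rangle\le4\sum_o\|G_o\|_2^2.$$

The prefixes $o$ of a given rank are incomparable, so their means sum to at most 1. By (4.2), the last expression is at most $4\sum_{k\ge0}2^{-k/2}+4\cdot2^L\eta<14$. ∎

THEOREM 4.1. *Fix $L$ and $\Gamma$. The trivial algorithm achieves ratio $\alpha(\Gamma)$ on $\Gamma$-instances. Unless P = NP, no polynomial-time algorithm achieves ratio $1000\,\alpha(\Gamma)$. In particular, unless P = NP, the best ratio for $L$ layers with unrestricted weights is $\Theta(1/L)$.*

*Proof.* Write $\alpha=\alpha(\Gamma)$, and let $\varepsilon\le0.01$.

Suppose a labeling $\ell$ has value at least $1/2-\varepsilon$. Cluster $(u,y)$ by the prefixes of $y_{\ell(u)}$. By Jensen's inequality, both game constraints hold with probability at least $0.24$. The relevant entries survive the noise with probability $1/3$, and then have common prefix of length exactly $j$ with probability at least $1/2$. Giving twins the same label, we lose at most a $0.01$ fraction of this to loops. So $OPT>0.039$.

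Now suppose the game has value at most $\varepsilon$. Give each cluster in layers $1,\dots,L$ of an optimal hierarchy an independent random bit. Each vertex receives a string in $\{0,1\}^L$, and each pair keeps its level with probability at least $1/2$. So we may fix strings whose prefix hierarchy has value at least $OPT/2$.

Let $f_{u,s}(y)$ indicate that the string of $(u,y)$ starts with $s$, and put
$$F_{w,s}(y)=\mathbb E_{u\mid w}\,f_{u,s}(y^{\pi_{wu}}).$$
Call $w$ *influential* if $\operatorname{Inf}_i^{\le d}(F_{w,s})>\tau$ for some $s$ and $i$, and label it by such an $i$. By convexity, at least a $\tau/2$ fraction of its neighbors $u$ satisfy $\operatorname{Inf}_{\pi_{wu}(i)}^{\le d}(f_{u,s})\ge\tau/2$.

The degree-$d$ influences of a Boolean function sum to at most $d$. So each $u$ has at most $2^{L+2}d/\tau$ coordinates with influence at least $\tau/2$ for some $s$. Labeling $u$ by a random one of them gives
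$$\Pr[w\text{ is influential}]\cdot\frac{\tau^2}{2^{L+3}d}\le\varepsilon.$$
We choose $\varepsilon$ so small that this probability is at most $\alpha$.

For any other $w$, apply Lemma 4.1 to the functions $F_{w,s}$. Given $w$ and $j$, the probability of level $t<L$ is $p_j(t)$. Level $L$ has probability at most 1. By (4.1), the expected contribution given $w$ is at most
$$\alpha\Big(1+\sum_{t<L}\max_jp_j(t)\Big)\le15\alpha.$$
Thus $OPT\le2(15\alpha+\alpha)=32\alpha$.

An algorithm with ratio $1000\alpha$ would return more than $39\alpha$ in the first case, and so would distinguish the two cases. ∎

We leave open whether the $\log\log n$ factors in Theorem 3.1 can be removed, and whether ETH can be replaced there by P ≠ NP.
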